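# Counting the feedback laws needed to stabilize the wave maps equation from a circle to a sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coron, Krieger and Xiang showed that no Lipschitz time-varying feedback law uniformly stabilizes all wave maps from $\mathbb S^1$ to $\mathbb S^k$ of energy at most $2\pi$. We ask how many laws it takes when the state at time $0$ selects the law. For contractible data, any closed connected target and any nonempty open control region, we prove that this number is a relative Lusternik–Schnirelmann category of an energy sublevel set of the loop space. For the target $\mathbb S^k$, $k\ge2$, and energy at most $e$, put $N=\lfloor\sqrt{e/2\pi}\rfloor$. Driving the energy to zero takes exactly $2N+1$ laws if $k$ is odd, exactly $N+1$ if $k\equiv2\pmod4$, and $N+1$ or $N+2$ if $4\mid k$. At energy $2\pi$ the number is two if $k\equiv 2\pmod 4$, and three otherwise. Stabilization to a prescribed point takes exactly $2N+2$ laws for odd $k$ and $N+2$ for even $k$.

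## 1. Introduction

The control theory of wave maps on a circle was started by Krieger and Xiang [12] and developed by Coron, Krieger and Xiang [6, 7]. For $\mathbb S^k$-target with $k\geq 2$, these works reveal a gap between open and closed loop. Every state can be steered to rest, yet no Lipschitz feedback does so uniformly once the energy reaches $2\pi$. In this paper we measure that gap, and find the following:

- On compact sets of states and on energy sublevel sets, topology is the only obstruction to stabilization.
- For spheres, the number of laws needed grows like the square root of the energy, twice as fast in odd dimensions as in even ones.
- At the threshold $2\pi$, this number depends on $k$ modulo $4$.

Let $\mathbb S^1=\mathbb R/2\pi\mathbb Z$, let $\omega\subset\mathbb S^1$ be open and nonempty, and let $M\subset\mathbb R^d$ be a smooth closed connected submanifold of dimension $k\ge1$. Write $P(y)$ for the orthogonal projection onto $T_yM$ and $A(y)$ for the second fundamental form. With $\Box=-\partial_{tt}+\partial_{xx}$ and $\phi_\pm=\phi_t\pm\phi_x$, the controlled wave maps equation is
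$$\Box\phi=-A(\phi)(\phi_+,\phi_-)+P(\phi)f,\qquad \operatorname{supp}f(t,\cdot)\subset\omega. \tag{1.1}$$
For the unit sphere, the first term on the right is $(|\phi_t|^2-|\phi_x|^2)\phi$.

The state $\phi[t]=(\phi,\phi_t)(t)$ lies in the space $\mathcal H$ of maps $u=(u_0,u_1):\mathbb S^1\to TM$ of class $H^1\times L^2$. Set
$$E(u)=\int_{\mathbb S^1}(|u_0'|^2+|u_1|^2)\,dx,\qquad \mathbf H(e)=\{u\in\mathcal H: E(u)\le e,\ u_0\text{ is contractible}\}.$$
We regard loops as states with zero velocity, and points of $M$ as constant loops.

Two goals of stabilization appear in [6]: zero energy, and a prescribed point $p\in M$. To treat both, let $Z$ be either $M$ or $\{p\}$, and let $\rho(u)$ be the distance from $u$ to $Z$ in $H^1\times L^2$. When $Z=M$, $\rho$ is comparable to $\sqrt E$.

**Definition 1.1.** A *feedback law* is a map $F:[0,\infty)\times\mathcal H\to L^2(\mathbb S^1;\mathbb R^d)$ with values supported in $\omega$. It is required to be measurable in $t$, and bounded and Lipschitz in $u$ on sets of bounded energy, uniformly in $t$.

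The law *stabilizes* $W\subset\mathcal H$ if the solutions of (1.1) with $f=F(t,\phi[t])$ and $\phi[0]\in W$ are global and satisfy
$$\rho(\phi[t])\le h(\rho(\phi[0]),t),\qquad t\ge0,$$
for a single $\mathcal{KL}$ function $h$. This means that $h$ is continuous, increases from $0$ in its first variable, and decreases to $0$ in its second.

We denote by $n_Z(e)$, that is $n_M(e)$ or $n_p(e)$, the least number of sets that cover $\mathbf H(e)$ and are each stabilized by some feedback law.

The conditions on $F$ are $(\mathcal P1)$–$(\mathcal P4)$ of [6], and the stability notions are those of [6, Definition 1.2 and Remark 3.3]. In this language, the known results read as follows.

**Proposition 1.2** ([12, Theorem 1.3]; [6, Theorem 1.6 and Remark 3.3]). *Let $M=\mathbb S^k$, $k\ge2$. Then $n_M(e)=1$ for $e<2\pi$, whereas $n_M(2\pi)\ge2$ and $n_p(0)\ge2$.*

This raises two questions.

**(Q1)** Do two laws suffice at energy $2\pi$? How does their number grow as the energy passes the levels $2\pi m^2$ of the harmonic maps?

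**(Q2)** The obstruction in [6] uses only the continuity of the flow. Do the wave dynamics, the localization of the control, or the lack of memory of a feedback create further obstructions?

Our first theorem concerns (Q1).

**Theorem 1.3** (The number of laws for $\mathbb S^k$-target). *Let $M=\mathbb S^k$, $k\ge2$, $e\ge0$ and $N=\lfloor\sqrt{e/2\pi}\rfloor$. Then:*

| | $k$ odd | $k\equiv2 \pmod 4$ | $k\equiv0\pmod 4$ |
|---|---|---|---|
| $n_M(e)$ | $2N+1$ | $N+1$ | $N+1$ or $N+2$ |
| $n_p(e)$ | $2N+2$ | $N+2$ | $N+2$ |

*If $4\mid k$, then $n_M(e)=1$ for $N=0$ and $n_M(e)=3$ for $N=1$.*

It rests on an answer to (Q2) that holds for every target.

**Definition 1.4.** Let $\mathcal L=C^0(\mathbb S^1;M)$. A set $W\subset\mathcal H$ is *$Z$-deformable* if there is a continuous map $H:[0,1]\times W\to\mathcal L$ such that
$$H_0(u)=u_0,\qquad H_1(u)\in Z,\qquad H_s(z)=z\ \text{ for } z\in W\cap Z.$$
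Let $\Lambda^e=\{u\in\mathbf H(e):u_1=0\}$. We write $\operatorname{cat}_Z(\Lambda^e)$ for the least number of closed $Z$-deformable sets covering $\Lambda^e$.

**Theorem 1.5** (Topology is the only obstruction). *Let $M$, $\omega$ and $Z$ be as above.*

*(i) A compact set $K\subset\mathcal H$ is stabilized by some feedback law if and only if it is $Z$-deformable.*

*(ii) For every $e\ge0$ one has $n_Z(e)=\operatorname{cat}_Z(\Lambda^e)$. In particular, $n_Z(e)$ does not depend on $\omega$.*

*In both statements, the laws can be chosen periodic in time and globally Lipschitz in the state, with $\rho(\phi[t])\le C\exp(-ct)\rho(\phi[0])$ on the sets that they stabilize, for some $C,c>0$.*

**Corollary 1.6.** *One has $n_M(e)=1$ for all $e$ if and only if $\pi_j(M)=0$ for all $j\ge2$.*

For example, on a torus with a contractible closed geodesic, damping fails at the energy of that geodesic. Nevertheless, every $\mathbf H(e)$ is stabilized by a single law.

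**Remark 1.7.** We do not decide between the two values of $n_M(e)$ when $4\mid k$ and $N\ge2$. Also, as in [6, Definition 1.2], all decay estimates concern solutions started at time $0$.

The closest result to Theorem 1.5 is its open-loop counterpart [7], according to which two states can be joined by a control exactly when they are homotopic. Counting continuous control rules by topological invariants goes back to Farber [9] for motion planning, and was studied by Baryshnikov [2] for finite-dimensional stabilization. Without the condition on constant loops, $\operatorname{cat}_M$ is the spherical complexity of Mescher [13], who developed its critical point theory and cohomological lower bounds. We know of no earlier computation of the values in Theorem 1.3.

The main analytic difficulty is that a feedback sees only the current state. In finite dimensions, Coron [5] converts families of open-loop controls into feedback laws by keeping trajectories apart. Here the feedback first records finitely many functions of the initial state in the energies of narrow travelling pulses. The equation transports $|\phi_+|^2$ along characteristics, so the record remains readable along large solutions.

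Section 2 collects preliminary facts. Section 3 proves Theorem 1.5 and Corollary 1.6, and Section 4 proves Theorem 1.3. Appendix A treats the vector bundle responsible for the dependence on $k$ modulo $4$.

## 2. Some preliminary results

Let $Y_T$ be the Hilbert space of $v\in C([0,T];H^1)\cap C^1([0,T];L^2)$ with $\Box v\in L^2_{t,x}$, normed by $\|v\|_{Y_T}^2=\|v[0]\|^2_{H^1\times L^2}+\|\Box v\|^2_{L^2_{t,x}}$. Integrating $(\partial_t\mp\partial_x)v_\pm=-\Box v$ along characteristics gives
$$|v_\pm(t,x)|\le G_\pm(x\pm t),\qquad \|G_\pm\|_{L^2}\le C_T\|v\|_{Y_T}. \tag{2.1}$$
This implies the null form estimate
$$\big\||v_+||w_-|\big\|_{L^2_{t,x}}\le C_T\|v\|_{Y_T}\|w\|_{Y_T}. \tag{2.2}$$
Since $\Box (g\circ v)=Dg(v)\Box v-D^2g(v)(v_+,v_-)$, composition with a smooth map is continuous on $Y_T$. Take for $g$ the nearest point projection $\Pi$ onto $M$. Then we see that $\Box v+A(v)(v_+,v_-)$ is tangent to $M$ for every $M$-valued $v\in Y_T$.

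As $A$ is normal to $M$, solutions of (1.1) satisfy
$$(\partial_t\mp\partial_x)\phi_\pm=A(\phi)(\phi_+,\phi_-)-P(\phi)f,\qquad(\partial_t\mp\partial_x)|\phi_\pm|^2=-2\phi_\pm\cdot f. \tag{2.3}$$

The next lemma is the standard Cauchy theory, obtained from (2.2) by a contraction argument on a circle of any length. See [6, Section 2] for spheres and [7, Section 2.3] for general targets.

**Lemma 2.1** (Well-posedness). *(i) For $u\in\mathcal H$ and $f\in L^2_{t,x}$, equation (1.1) has a unique solution in $Y_T$ with $\phi[0]=u$. The map $(u,f)\mapsto\phi$ is Lipschitz on bounded sets, and the speed of propagation is at most one.*

*(ii) For any feedback law, the closed-loop system has unique maximal solutions, which continue as long as their energy stays bounded. Two solutions with energy at most $R$ on $[0,T]$ satisfy $\|\phi-\tilde\phi\|_{Y_T}\le C_{R,T}\|\phi[0]-\tilde\phi[0]\|_{H^1\times L^2}$.*

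Call a law *regular* if it vanishes on $Z$ and is globally Lipschitz in $u$, uniformly in $t$. Its solutions are global, since $\frac d{dt}\sqrt E\le\|f\|_{L^2}$. Let $z\in Z$ be nearest to $\phi[0]$. Comparison with the equilibrium $z$ gives, for bounded data,
$$\|\phi-z\|_{Y_T}+\sup_{t\le T}\rho(\phi[t])\le C\rho(\phi[0]). \tag{2.4}$$
Fix a smooth function $a\ge0$, $a\not\equiv0$, supported in $\omega$.

**Lemma 2.2** (It suffices to come close to $Z$). *There is $r_0>0$ with the following property. Suppose a regular law on $[0,T]$ steers a bounded set $W$ into $\{\rho\le r_0\}$ at time $T$. Then it extends to a regular time-periodic law with $\rho(\phi[t])\le C\exp(-ct)\rho(\phi[0])$ for $\phi[0]\in W$.*

*Proof.* If $Z=M$, put $F_0(u)=au_1$. If $Z=\{p\}$, put
$$F_0(u)=a\,(u_1+b(u)),\qquad b(u)=\int_{\mathbb S^1}\big(u_1+a(u_0-p)\big)dx.$$
Consider first the $\mathbb R^d$-valued equation $\Box v=F_0(v[t])$. In the first case this is the linear damped wave equation, for which $E(v[t])\le C\exp(-ct)E(v[0])$ by [15]. In the second case $\dot b=-(\int a)\,b$. By Duhamel's formula, $\sqrt E+|b|$ then decays exponentially, and this quantity is comparable to $\|v[t]-(p,0)\|_{H^1\times L^2}$.

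Now let $\phi$ solve (1.1) with the law $F_0$ and data $u$, where $\rho(u)\le1$. On a fixed interval $[0,T_0]$ we have $\Box\phi-F_0(\phi[t])=O(\rho(u)^2)$ in $L^2_{t,x}$. For the term containing $A$, this follows from (2.2) and (2.4). When $Z=\{p\}$ there is also the term $a(P(\phi)-I)b$. It is quadratic because $b$ is tangent to $M$ at $p$ up to a quadratic error.

For $T_0$ large, comparison with the linear equation gives $\rho(\phi[T_0])\le\frac14\rho(u)+C\rho(u)^2$. Iterating, we obtain $r_0,C_0,c_0>0$ such that
$$\rho(\phi[t])\le C_0\exp(-c_0t)\rho(u)\qquad\text{whenever }\rho(u)\le r_0.$$

By (2.4), the given law multiplies $\rho$ by at most some $C_1$ on $\{\rho\le1\}$. Put $r=\min(1,r_0/C_1)$, and choose $T'$ with $C_0\exp(-c_0T')\le\min(r/r_0,1/(2C_1))$. Apply the given law, then $F_0$ for a time $T'$, and repeat periodically. The first period sends $W$ into $\{\rho\le r\}$, and each later period at least halves $\rho$. Estimate (2.4) covers the intermediate times. ∎

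We also need two facts about loops. Let $\Omega_q=\{\gamma\in\mathcal L:\gamma(0)=q\}$. Loops uniformly close to a point of $Z$ are deformed into $Z$, with $Z$ kept fixed, by
$$\Pi\big((1-s)\gamma+sz\big),\qquad z=\gamma(0)\text{ if }Z=M,\quad z=p\text{ if }Z=\{p\}. \tag{2.5}$$

**Lemma 2.3.** *Let $\Gamma$ be a metric space and $g:\Gamma\to\mathcal L$ a continuous map.*

*(i) If $g(\Gamma)\subset\Omega_q$ and $g$ is homotopic in $\mathcal L$ to a map into $M$, then $g$ is null-homotopic in $\Omega_q$.*

*(ii) Let $B\subset\Gamma$ be closed, with $g|_B$ homotopic to a map into $Z$. Then $g$ is homotopic to a map $g'$ with $g'(B)\subset Z$. Moreover, on some open neighbourhood of $B$, the map $g$ is homotopic to a map into $Z$.*

*Proof.* For (i), the homotopy extends the loops to a continuous family of discs. Contract the boundary circle to its base point inside the disc. For (ii), apply Borsuk's homotopy extension theorem, which holds because $\mathcal L$ is an absolute neighbourhood retract. Then use (2.5). ∎

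## 3. Topology is the only obstruction to stabilization

### 3.1. The three-step strategy

We first use damping to reduce to a compact set of states. We then turn a deformation of such a set into a family of open-loop controls. Finally, we reproduce that family by a feedback.

**Proposition 3.1.** *Let $S(t)$ be the flow of (1.1) with $f=a\phi_t$. If $u^j\in\mathbf H(e)$ and $t_j\to\infty$, then $S(t_j)u^j$ has a subsequence converging in $\mathcal H$.*

**Proposition 3.2.** *Let $K\subset\mathcal H$ be compact and $Z$-deformable, and let $T=5\pi$. There is a continuous map $u\mapsto f_u$ from $K$ to $L^2((0,T)\times\omega)$, vanishing on $K\cap Z$, such that $f_u$ steers $u$ into $Z$ at time $T$.*

**Proposition 3.3.** *Let $K\subset\mathcal H$ be compact, and let $u\mapsto f_u$ be a continuous map from $K$ to $L^2((0,T)\times\omega)$ vanishing on $K\cap Z$. For every $\varepsilon>0$ there is a regular law $F$ on $[0,T]$ whose solutions satisfy*
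$$\|F(t,\phi[t])-f_u\|_{L^2_{t,x}}\le\varepsilon\qquad\text{whenever }\phi[0]=u\in K.$$

*Proof of Theorem 1.5.* Suppose a law stabilizes a bounded set $W$. By Lemma 2.1(ii) it also stabilizes $\overline W$, with the same function $h$. States in $\overline W\cap Z$ keep $\rho=0$, so they do not move. At a large time, $\rho$ is uniformly small on the image of $\overline W$. The flow followed by (2.5) therefore shows that $\overline W$ is $Z$-deformable. This proves necessity in (i). Intersecting with $\Lambda^e$, it also gives $n_Z(e)\ge\operatorname{cat}_Z(\Lambda^e)$.

Conversely, let $K$ be compact and $Z$-deformable. By Propositions 3.2 and 3.3 and Lemma 2.1, some regular law steers $K$ into $\{\rho<r_0\}$ at time $5\pi$. It does the same for a bounded open neighbourhood of $K$. Lemma 2.2 completes the proof of (i).

For (ii), let $\mathcal A$ be the set of all limits of sequences as in Proposition 3.1. Damping does not increase the energy, so $\mathcal A\subset\mathbf H(e)$. That proposition shows that $\mathcal A$ is compact, and that each of its neighbourhoods contains $S(t)\mathbf H(e)$ for large $t$.

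Let $C_1,\dots,C_n$ be a cover of $\Lambda^e$ by closed $Z$-deformable sets. The sets $K_j=\{u\in\mathcal A:u_0\in C_j\}$ are compact and $Z$-deformable, and they cover $\mathcal A$. Let $U_j$ and $F_j$ be the neighbourhood and the law on $[0,5\pi]$ constructed above for $K_j$. Choose $T_1$ with $S(T_1)\mathbf H(e)\subset\bigcup U_j$.

The $n$ sets $W_j=\mathbf H(e)\cap S(T_1)^{-1}(U_j)$ cover $\mathbf H(e)$. Damping on $[0,T_1]$, followed by $F_j(t-T_1,\cdot)$, is a regular law steering $W_j$ into $\{\rho<r_0\}$. Lemma 2.2 gives $n_Z(e)\le n$. ∎

*Proof of Corollary 1.6.* Suppose all higher homotopy groups vanish. On the space of contractible loops, the fibration $\gamma\mapsto\gamma(0)$ then has contractible fibres. The inclusion of the constants is thus a homotopy equivalence. It is also a cofibration, so the constants form a strong deformation retract. Hence every $\Lambda^e$ is $M$-deformable.

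Conversely, a nonzero element of $\pi_j(M)$, $j\ge2$, gives a smooth family $\mathbb S^{j-1}\to\Omega_p$ of contractible loops that is not null-homotopic. It lies in some $\Lambda^e$, which is not $M$-deformable by Lemma 2.3(i). ∎

### 3.2. Proof of Proposition 3.1: compactness of the damped flow

We apply Ball's energy method [1] along characteristics. Let $\phi^j[t]=S(t_j+t)u^j$. On each interval $[-T,0]$, these solutions are bounded in the norm of $Y_T$. Pass to a subsequence that converges weakly in all these spaces to some $\phi$. Then $\phi^j\to\phi$ locally uniformly, and $\phi^j[t]\rightharpoonup\phi[t]$ for each $t\le0$.

The identity
$$\phi^j_+\otimes\phi^j_-=(\partial_t+\partial_x)(\phi^j\otimes\phi^j_-)+\phi^j\otimes\Box\phi^j$$
shows that $\phi^j_+\otimes\phi^j_-\to\phi_+\otimes\phi_-$ in distributions. By (2.2), the convergence also holds weakly in $L^2$. Thus $\phi$ solves the damped equation.

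For a damped solution $\psi$, (2.3) reads
$$(\partial_t-\partial_x)|\psi_+|^2=-a|\psi_+|^2-a\,\psi_+\cdot\psi_-.$$
The weight $G(t,x)=\exp\big(-\int_t^0a(x+t-s)\,ds\big)$ satisfies $(\partial_t-\partial_x)G=aG$. Hence, for every positive integer $L$,
$$\|\psi_+(0)\|_{L^2}^2=\exp\Big(-L\int a\Big)\|\psi_+(-2\pi L)\|_{L^2}^2-\int_{-2\pi L}^0\int_{\mathbb S^1} aG\,\psi_+\cdot\psi_-\,dx\,dt.$$
Apply this to $\phi^j$ and to $\phi$. The last integrals converge, so
$$\limsup_j\Big|\|\phi^j_+(0)\|^2_{L^2}-\|\phi_+(0)\|^2_{L^2}\Big|\le2e\exp\Big(-L\int a\Big).$$
Letting $L\to\infty$ gives strong convergence of $\phi^j_+(0)$. The same argument applies to $\phi^j_-(0)$. ∎

### 3.3. Proof of Proposition 3.2: from a deformation to open-loop controls

We combine Russell's method of letting waves escape [16] with a gluing inside $\omega$, in the spirit of [7, Section 6]. We may assume $[-2\delta,2\delta]\subset\omega$ with $0<\delta<1$. Let $H$ be the deformation of $K$. Every map constructed below depends continuously on $u$, and is identically $z$ when $u=z\in K\cap Z$.

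**Step 1. A free wave on the cut circle.** Keep the data $u$ on $[0,2\pi]$, and extend them by $(u_0(0),0)$ on $[2\pi,4\pi]$. Let $\Theta_u$ be the resulting free wave map on $[0,2\pi]\times\mathbb R/4\pi\mathbb Z$. By (2.3), $|(\Theta_u)_\pm|$ is constant along characteristics. Hence $\Theta_u[2\pi]$ equals a constant state $(q_u,0)$ on $0\le x\le2\pi$.

Following $\Theta_u(\cdot,0)$ backwards and then $s\mapsto H_s(u)(0)$ gives a path from $q_u$ to $z_u=H_1(u)$. Reparametrize this path, mollify it uniformly in $u$, and apply $\Pi$. We obtain a smooth curve $c_u:\mathbb R\to M$ equal to $q_u$ on $(-\infty,0]$ and to $z_u$ on $[1,\infty)$.

For $t\ge2\pi$ and $0\le x\le2\pi$, set $\Theta_u(t,x)=c_u(t-2\pi-x)$. This is a free wave map, since $\Box\Theta_u=0$ and $(\Theta_u)_+=0$. It matches the previous piece at $t=2\pi$, and equals $z_u$ for $t\ge4\pi+1$.

**Step 2. Filling the control region.** Let $R=[\delta,T-\delta]\times[-\delta,\delta]$. Outside the interior of $R$, define $\Psi_u$ on $[0,T]\times\mathbb S^1$ to be:

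- the free wave map with data $u$, for $t\le\delta$;
- $\Theta_u$, for $\delta\le x\le2\pi-\delta$;
- $z_u$, for $t\ge T-\delta$.

These definitions agree on overlaps, by Step 1 and finite speed of propagation.

Cap the bottom of the cylinder with a disc mapped by $H(u)$, and the top with a disc mapped to $z_u$. In the resulting two-sphere, the complement of the interior of $R$ is a closed disc on which our map is defined. Fix a homeomorphism from $R$ to that disc which is the identity on $\partial R$. Composing with it extends $\Psi_u$ continuously over $R$.

**Step 3. Smoothing.** Take a cutoff $\eta\in C_c^\infty((0,T)\times(-2\delta,2\delta);[0,1])$ equal to $1$ near $R$. For a sufficiently narrow mollifier $\varrho$, independent of $u$, put
$$\psi_u=\Pi\big((1-\eta)\Psi_u+\eta\,(\varrho*\Psi_u)\big).$$
Off $R$, the map $\Psi_u$ is locally one of the free solutions above. Hence $u\mapsto\psi_u$ is continuous into $Y_T$.

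The function $f_u=\Box\psi_u+A(\psi_u)((\psi_u)_+,(\psi_u)_-)$ is tangent to $M$ and supported in $\operatorname{supp}\eta$. By (2.2), it depends continuously on $u$ in $L^2$. It steers $u$ to $z_u$, and vanishes for $u\in K\cap Z$. ∎

### 3.4. Proof of Proposition 3.3: travelling pulses as memory

**Step 1. Reduction to finitely many numbers.** There are $g_1,\dots,g_J\in C_c^\infty((0,T)\times\omega;\mathbb R^d)$ and Lipschitz functions $\lambda_i:\mathcal H\to[0,1]$, vanishing on $Z$, such that
$$\Big\|f_u-\sum_i\lambda_i(u)g_i\Big\|_{L^2_{t,x}}\le\varepsilon/2\qquad(u\in K). \tag{3.1}$$
To see this, approximate the compact set $\{f_u\}$ by its projection onto a finite-dimensional space of test functions. Split the coefficients into positive and negative parts, rescale them to lie in $[0,1]$, and extend them by zero to $K\cup Z$. Then replace each coefficient $c$ by
$$\min\Big\{1,\ \inf_{u'\in K\cup Z}\big(c(u')+L\|u-u'\|_{H^1\times L^2}\big)\Big\}$$
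with $L$ large.

**Step 2. The feedback law.** Fix distinct points $x_1,\dots,x_J\in\omega$. Let $0<h\le\tau$, and put $I_i=[x_i,x_i+h]$. For small $\tau$, these intervals are disjoint, $I_i-t\subset\omega$ for $0\le t\le\tau$, and all $g_i$ vanish for $t\le\tau$.

Divide $I_i$ into $d$ equal subintervals. Let $\beta_i$ equal $\sqrt{d/(kh)}$ times the $\alpha$-th coordinate vector of $\mathbb R^d$ on the $\alpha$-th subinterval, and zero outside $I_i$. Since $\operatorname{tr}P(q)=k$,
$$\|\beta_i\|_{L^2}=\sqrt{d/k},\qquad\|P(q)\beta_i\|_{L^2}=1\quad\text{for every }q\in M. \tag{3.2}$$
Writing $u_+=u_1+u_0'$, define
$$m_i(t,u)=\min\big\{1,\ \tau^{-1}\|u_+\|_{L^2(I_i-t)}\big\},$$
$$F(t,u)=\begin{cases}-\sum_i\lambda_i(u)\,\beta_i(\cdot+t),&0\le t\le\tau,\\[2pt] \sum_im_i(t,u)\,g_i(t,\cdot),&\tau<t\le T.\end{cases}$$
This is a regular law. It writes the numbers $\lambda_i$ during $[0,\tau]$ and reads them afterwards. The constants below are independent of $\tau$, $h$ and the initial state $u\in K$.

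**Step 3. Writing.** On $[0,\tau]$ the control has $L^2_{t,x}$ norm $O(\sqrt\tau)$. By Lemma 2.1(i) and compactness of $K$, there are functions $\sigma,\kappa$, tending to $0$ at $0$, such that
$$\sup_{t\le\tau}\|\phi[t]-u\|_{H^1\times L^2}\le\sigma(\tau),\qquad\|u_+\|_{L^2(I_i)}\le\kappa(h).$$
For $y\in I_i$ put $w(t,y)=\phi_+(t,y-t)$. By (2.3), for $t\le\tau$,
$$\partial_tw=A(\phi)(w,\phi_-)+\lambda_i(\phi[t])P(\phi)\beta_i(y),\qquad|w(t,y)|\le|u_+(y)|+\tau|\beta_i(y)|.$$
Here $\phi$ and $\phi_-$ are evaluated at $(t,y-t)$. By (2.1),
$$\int_0^\tau|\phi_-(t,y-t)|\,dt\le\int_0^\tau G_-(y-2t)\,dt\le C\sqrt\tau.$$
As $h\le\tau$, this also gives $|\phi(t,y-t)-u_0(x_i)|\le C\sqrt\tau$. Integrating the equation for $w$, we obtain
$$\big\|w(\tau)-\tau\lambda_i(u)P(u_0(x_i))\beta_i\big\|_{L^2(I_i)}\le C\kappa(h)+C\tau\big(\sqrt\tau+\sigma(\tau)\big). \tag{3.3}$$

**Step 4. Reading.** For $t>\tau$, the control is bounded pointwise by $\sum\|g_i\|_\infty$, whatever the values of the $m_i$. The second identity in (2.3) gives $\big||w(t,y)|-|w(\tau,y)|\big|\le C$. Hence $\|w(t)\|_{L^2(I_i)}$ differs from $\|w(\tau)\|_{L^2(I_i)}$ by at most $C\sqrt h$. With (3.2) and (3.3), this yields
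$$|m_i(t,\phi[t])-\lambda_i(u)|\le C\big(\sqrt\tau+\sigma(\tau)\big)+C\,\frac{\kappa(h)+\sqrt h}{\tau},\qquad\tau<t\le T.$$
Choose first $\tau$ and then $h$ small. The closed-loop control is then within $\varepsilon/2$ of $\sum\lambda_i(u)g_i$ in $L^2((0,T)\times\mathbb S^1)$. Together with (3.1), this proves the proposition. ∎

## 4. The number of feedback laws for $\mathbb S^k$-target, $k\ge2$

From now on $M=\mathbb S^k$. Let $V$ be the Stiefel manifold of orthonormal pairs $(y,v)$ in $\mathbb R^{k+1}$. For $m\ge1$, the harmonic maps of energy $c_m=2\pi m^2$ form the manifold
$$\Sigma_m=\{y\cos mx+v\sin mx:(y,v)\in V\}\cong V.$$
Let $\nu\to V$ be the bundle with fibre $\{y,v\}^\perp$, of rank $k-1$. A unit vector $n$ in this fibre contracts the corresponding harmonic map $\gamma$ to a constant, through
$$\gamma\cos s+n\sin s,\qquad 0\le s\le\pi/2. \tag{4.1}$$
The count thus depends on how nearly such a vector can be chosen continuously.

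Write $\pi^*$ for stable cohomotopy, and $V^\nu$ for the Thom space of $\nu$. The trivialization $\nu\oplus\mathbb R^2=\mathbb R^{k+1}$ gives a Thom class $U\in\tilde\pi^{k-1}(V^\nu)$. Its restriction to the zero section is the stable cohomotopy Euler class $\chi\in\pi^{k-1}(V)$; see [8]. Disc and sphere bundles are denoted by $D(\cdot)$ and $S(\cdot)$. The following lemma is proved in Appendix A.

**Lemma 4.1.** *(i) If $k$ is odd, then $\nu\oplus\nu$ has a nowhere vanishing section.*

*(ii) If $4\mid k$, then $\chi\ne0$.*

*(iii) Let $k\equiv2\pmod4$, and let $\mu\to V$ be a Euclidean vector bundle of rank at least $k-1$. Then the inclusion $S(\mu)\to S(\mu\oplus\nu)$ extends to a fibre-preserving map on $D(\mu)$.*

Put $\ell=2N$ for odd $k$, and $\ell=N$ for even $k$.

**Proposition 4.2.** *One has $\operatorname{cat}_M(\Lambda^e)\ge\ell+1$ and $\operatorname{cat}_p(\Lambda^e)\ge\ell+2$. If $4\mid k$ and $N=1$, then $\operatorname{cat}_M(\Lambda^e)\ge3$.*

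**Proposition 4.3.** *Both categories are at most $\ell+2$. If $4\nmid k$ or $N=0$, then $\operatorname{cat}_M(\Lambda^e)\le\ell+1$.*

*Proof of Theorem 1.3.* Combine these two propositions with Theorem 1.5(ii). ∎

### 4.1. Proof of Proposition 4.2: broken great circles

Let $\Gamma$ be the closed oriented manifold of tuples $(y,v_1,\dots,v_{2N})$ with every $(y,v_j)\in V$. Following Bott and Samelson [4], define $g:\Gamma\to\Lambda^e$ by
$$g(y,v_1,\dots,v_{2N})(x)=y\cos Nx+v_j\sin Nx,\qquad \frac{(j-1)\pi}N\le x\le\frac{j\pi}N.$$
For $N=0$, let $g(y)$ be the constant loop $y$. All these loops have energy $2\pi N^2$. Let $\Gamma^0=(\mathbb S^{k-1})^{2N}$ be the fibre $y=-p$, and put $\Omega=\Omega_{-p}$.

We use two classical facts, with rational coefficients ([4]; [10, Sections 3.2, 3.C and 4.J]).

- The Pontryagin ring $H_*(\Omega)$ is polynomial on the class of a map $\mathbb S^{k-1}\to\Omega$ adjoint to a map of degree one.
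- The group $H^{2N(k-1)}(\Omega)$ is spanned by $\zeta^\ell$, where $\zeta$ has degree $k-1$ for odd $k$ and degree $2k-2$ for even $k$.

Insert a fixed half circle and its reverse at each passage through $p$. This shows that $g|_{\Gamma^0}$ is homotopic to a Pontryagin product of $2N$ maps, each adjoint to a map of degree $\pm1$. Hence
$$\langle g^*\zeta^\ell,[\Gamma^0]\rangle\ne0. \tag{4.2}$$
Recall also that if a class vanishes on each of $j$ open sets covering a space, then its $j$-th power vanishes.

**• Case $Z=M$.** The bound is trivial if $\ell=0$. Otherwise, suppose that $\ell$ closed $M$-deformable sets cover $\Lambda^e$. By Lemma 2.3, $\Gamma^0$ is covered by $\ell$ open sets on which $g$ is null-homotopic in $\Omega$. Then $g^*\zeta^\ell=0$, contrary to (4.2).

**• Case $Z=\{p\}$.** Using rotations, identify $\mathcal L'=\{\gamma\in\mathcal L:\gamma(0)\ne p\}$ with $\mathbb R^k\times\Omega$. Let $\iota$ generate $H^k(\mathbb R^k,\mathbb R^k\setminus0)$. By excision, $\iota\times\zeta^\ell$ defines a class in $H^*(\mathcal L,\mathcal L\setminus\Omega)$. Let $\theta$ be its image in $H^*(\mathcal L)$. Since $g$ commutes with rotations, (4.2) gives $\langle g^*\theta,[\Gamma]\rangle\ne0$.

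Suppose $\ell+1$ closed $\{p\}$-deformable sets cover $\Lambda^e$, and let $B_0,\dots,B_\ell$ be their preimages in $\Gamma$. By Lemma 2.3(ii), $g$ is homotopic to a map $g'$ with $g'(B_0)\subset\{p\}$. The open set $(g')^{-1}(\mathcal L')$ misses $B_0$. By Lemma 2.3, it is therefore covered by $\ell$ open sets on which $g'$ is null-homotopic in $\mathcal L'\simeq\Omega$. So $\zeta^\ell$ pulls back to zero on it. By excision $(g')^*\theta=0$, a contradiction.

**• Case $Z=M$, $4\mid k$, $N=1$.** The evaluation map $\mathcal L\times\mathbb S^1\to\mathbb S^k$ defines an element of
$$\pi^k(\mathcal L\times\mathbb S^1)=\pi^k(\mathcal L)\oplus\pi^{k-1}(\mathcal L).$$
Its second component $\xi$ vanishes on constant loops. If two closed $M$-deformable sets covered $\Lambda^e$, Lemma 2.3(ii) would give $(g^*\xi)^2=0$.

The projection $(y,v_1,v_2)\mapsto(y,v_1)$ identifies $\Gamma$ with $S(\nu\oplus\mathbb R)$. Collapsing the section $v_2=-v_1$ gives $V^\nu$, so $\pi^*(\Gamma)=\pi^*(V)\oplus\tilde\pi^*(V^\nu)$. On that section, the loops run along a half circle and back, and they can be deformed to constants. By the Thom isomorphism, $g^*\xi=\lambda U$ for some $\lambda\in\pi^0(V)$.

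On a fibre $\mathbb S^{k-1}$, the evaluation $\mathbb S^{k-1}\times\mathbb S^1\to\mathbb S^k$ has degree $\pm1$. Thus $\lambda$ equals $\pm1$ at a point. As $V$ is a connected finite complex, $\lambda$ is $\pm1$ plus a nilpotent element, and so it is a unit. By Lemma 4.1(ii),
$$(g^*\xi)^2=\lambda^2U^2=\pm\lambda^2\chi\,U\ne0.$$
At least three sets are therefore needed. ∎

### 4.2. Proof of Proposition 4.3: crossing the levels of the harmonic maps

On $H^1$ loops based at $p$, the energy satisfies the Palais–Smale condition. Its nonconstant critical points form nondegenerate spheres $\mathbb S^{k-1}$ at the levels $c_m$, of index $(2m-1)(k-1)$; see [14] for the index. Apply equivariant Morse theory [17] to the stabilizer $O(k)$ of $p$, and transport the result by $O(k+1)$. We obtain the following strong deformation retractions, both preserving $\gamma(0)$.

- For $e<c_1$, the set $\Lambda^e$ retracts onto $M$.
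- For $c_m<e''<c_{m+1}$ and $e'$ slightly below $c_m$, the set $\Lambda^{e''}$ retracts onto $X_m=\Lambda^{e'}\cup D(\mu_m)$.

Here $\mu_m\to\Sigma_m$ has rank $(2m-1)(k-1)$. Its disc bundle meets $\Lambda^{e'}$ exactly in $S(\mu_m)$, and $\gamma(0)$ is constant on its fibres.

Covers pull back under these retractions and restrict to smaller sublevel sets. In particular, $\operatorname{cat}_M(\Lambda^e)=1$ if $N=0$.

**Step 1. The cost of one level when $4\nmid k$.** We use a fibrewise form of the Berstein–Hilton argument [3]. Let $j=2$ for odd $k$, and $j=1$ for $k\equiv2\pmod4$. There is a fibre-preserving map
$$(\alpha,n_1,\dots,n_j):D(\mu_m)\to S(\mu_m\oplus\nu^{\oplus j})\qquad\text{with }\alpha(w)=w\text{ on }S(\mu_m).$$
For $j=1$ this is Lemma 4.1(iii). For $j=2$, take $w\mapsto(w,\sqrt{1-|w|^2}\,n)$, where $n$ is a unit section given by Lemma 4.1(i).

The closed sets
$$B_0=\Lambda^{e'}\cup\{|\alpha|\ge\tfrac12\},\qquad B_i=\{|n_i|\ge\tfrac12\}\quad(1\le i\le j)$$
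cover $X_m$. The segments from $w$ to $\alpha(w)/|\alpha(w)|$ deform $B_0$ into $\Lambda^{e'}$, keeping $\Lambda^{e'}$ fixed. For $i\ge1$, the set $B_i$ contains no constant loop. It is $M$-deformable: project it to $\Sigma_m$, then apply (4.1) with the vector $n_i(w)/|n_i(w)|$.

Hence $\operatorname{cat}_M(\Lambda^{e''})\le\operatorname{cat}_M(\Lambda^{e'})+j$. By induction, $\operatorname{cat}_M(\Lambda^e)\le jN+1=\ell+1$.

**Step 2. A cover that works over discs.** We claim that, for every $k$, there is a closed cover $C_0,\dots,C_\ell$ of $\Lambda^e$ such that
$$C_i|_D:=\{\gamma\in C_i:\gamma(0)\in D\}\text{ is $M$-deformable for every closed round disc }D\subsetneq\mathbb S^k. \tag{4.3}$$
For odd $k$ this follows from Step 1.

For even $k$, split $X_m$ into $\{|w|\le\frac12\}$, which retracts onto $\Sigma_m$, and $\Lambda^{e'}\cup\{|w|\ge\frac12\}$, which retracts onto $\Lambda^{e'}$. Induction gives a closed cover $C_0,\dots,C_N$ in which $C_0$ is $M$-deformable. For $m\ge1$, the set $C_m$ contains no constant loop, and it deforms into $\Sigma_m$ with $\gamma(0)$ preserved.

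Now $\Sigma_m|_D$ deformation retracts onto the fibre over a single point $y$. Since $y^\perp$ has even dimension, it carries an orthogonal complex structure $\mathcal J$. Formula (4.1) with $n=\mathcal Jv$ deforms this fibre into the constants. This proves (4.3).

**Step 3. One extra set serves all levels.** Choose pairwise disjoint closed round discs $D_0,\dots,D_\ell$, and let $D_i'$ be their closed complementary discs. The $\ell+2$ closed sets
$$C_0|_{D_0'},\ \dots,\ C_\ell|_{D_\ell'},\qquad\bigsqcup_{i=0}^{\ell}C_i|_{D_i}$$
cover $\Lambda^e$. They are $M$-deformable by (4.3), because the last one is a disjoint union of closed sets.

They are also $\{p\}$-deformable. Indeed, let $H$ deform $C_i|_D$ into the constants. Continue through the constant loops $H_{1-s}(\gamma)(0)$, which end at $\gamma(0)\in D$. Then contract $D$ to $p$ in $\mathbb S^k$, keeping $p$ fixed if $p\in D$. Both categories are thus at most $\ell+2$. ∎

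## Appendix A. Proof of Lemma 4.1

**• Case $k$ odd.** Identify $\mathbb R^{k+1}$ with $\mathbb C^{(k+1)/2}$, and let $Q$ be the orthogonal projection onto $\nu$. The section $(Q(iy),Qp)$ of $\nu\oplus\nu$ vanishes exactly on the two circles $\{y\in\mathbb Cp,\ v=\pm iy\}$. The involution $(y,v)\mapsto(y,-v)$ preserves the bundle and the section, and exchanges these circles.

Choose a unit vector $q\notin\mathbb Cp$. The open set $\{v\cdot iy>0,\ y\ne q\}$ is diffeomorphic to $\mathbb R^{2k-1}$, contains the first circle, and is disjoint from its image under the involution. The circles therefore lie inside two disjoint smooth closed balls exchanged by the involution.

On the boundaries of these balls, the normalized section defines the same element of $\pi_{2k-2}(\mathbb S^{2k-3})=\mathbb Z/2$. Join the balls by a thin tube. On the boundary of the resulting ball, the section represents the sum of the two elements, which is zero. It can thus be redefined inside without zeros. This proves (i).

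**• Case $k=2$.** The map $w\mapsto(w,\sqrt{1-|w|^2}\;y\times v)$ proves (iii).

**• Case $k\ge4$ even.** We use the following facts about Stiefel manifolds [11]. The manifold $V$ is obtained from $V'=\mathbb S^{k-1}\cup_2D^k$ by attaching one cell of dimension $2k-1$. The manifold $S(\nu)$ of orthonormal triples has mod $2$ cohomology generators $x_{k-2},x_{k-1},x_k$ in the indicated degrees, and
$$Sq^2x_{k-2}=\binom{k-2}2x_k. \tag{A.1}$$

**Step 1. The restriction of $\chi$ to $V'$.** The exact sequence of the two-cell complex $V'$ gives $\pi^{k-1}(V')=\mathbb Z/2$. The generator is the collapse onto $\mathbb S^k$ followed by the stable Hopf map. It is detected by $Sq^2:H^{k-1}\to H^{k+1}$ in its mapping cone.

Let $V_+$ denote $V$ with a disjoint base point. The cone of the zero section $V_+\to V^\nu$ is the suspension of $S(\nu)_+$. Apart from its bottom cell, $V^\nu$ has cells only in dimensions at least $2k-2\ge k+2$. Hence this cone and the cone of $\chi$ have the same cohomology and Steenrod operations through degree $k+1$.

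By (A.1), $\chi|_{V'}\ne0$ exactly when $\binom{k-2}2$ is odd, that is, when $4\mid k$. This proves (ii).

**Step 2. If $k\equiv2\pmod4$, then $\chi=0$.** By Step 1, $\chi$ is pulled back from an element $\vartheta\in\pi^{k-1}(\mathbb S^{2k-1})$ under the collapse onto the top cell. Frame $V$ as a regular level set of the Gram matrix in $\mathbb R^{2k+2}$. Evaluating $\chi$ on this framed manifold gives $\pm\vartheta$.

By definition, $\chi$ is represented by the one-point compactification of the proper map
$$V\times\mathbb R^2\to\mathbb R^{k+1},\qquad(y,v,s)\mapsto s_1y+s_2v.$$
By the Pontryagin–Thom construction, $\pm\vartheta$ is the framed bordism class of the preimage of the regular value $p$. Substitute
$$s=r(\cos\alpha,\sin\alpha),\qquad y=y'\cos\alpha-v'\sin\alpha,\qquad v=y'\sin\alpha+v'\cos\alpha.$$
The map becomes $ry'$, and the preimage becomes
$$\{r=1,\ y'=p,\ \alpha\in\mathbb S^1,\ v'\in S(p^\perp)\}=\mathbb S^1\times\mathbb S^{k-1}.$$
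Along this set, the Jacobian of the substitution is block triangular, with diagonal blocks depending only on $\alpha$. The Gram matrix changes by a conjugation that also depends only on $\alpha$. The framing is therefore homotopic to the product of some framing of $\mathbb S^1$ with the standard framing of the unit sphere in $p^\perp$. The latter bounds the unit ball, so $\vartheta=0$.

**Step 3. Desuspension.** Let $k\equiv2\pmod4$, and let $\mu$ have rank $r\ge k-1\ge5$. Let $\mathcal E(\mu)\to V$ be the bundle whose fibre consists of the maps $D(\mu)\to S(\mu\oplus\nu)$, over the given point, that restrict to the inclusion on the boundary. We need a section of $\mathcal E(\mu)$.

Choose $\mu'$ with $\mu\oplus\mu'=\mathbb R^j$ trivial and $j$ large. The composite
$$V\times\mathbb S^{j-1}\subset S(\mathbb R^j\oplus\nu)=V\times\mathbb S^{j+k-2}\to\mathbb S^{j+k-2}$$
represents $\chi$. By Step 2 it is null-homotopic for large $j$, so $\mathcal E(\mathbb R^j)$ has a section.

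Taking the join with $S(\mu')$ defines a map $\mathcal E(\mu)\to\mathcal E(\mathbb R^j)$ over $V$. On the $i$-th homotopy groups of the fibres, it is the suspension
$$\pi_{i+r}(\mathbb S^{r+k-2})\to\pi_{i+j}(\mathbb S^{j+k-2}).$$
By Freudenthal's theorem, the map of fibres is $(r+2k-5)$-connected. Since $\dim V=2k-1\le r+2k-5$, obstruction theory lifts the section, up to homotopy, to $\mathcal E(\mu)$. This proves (iii). ∎
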